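# Ranking by Determinative Power: Tight Guarantees for Threshold Networks with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to look for a few inputs that determine a feed forward Boolean network is to rank the inputs by *determinative power*, the sum of their mutual informations with the nodes. How much worse can the $l$ top-ranked inputs be than the best set of $l$ inputs? We answer this question, up to absolute constants, when the inputs are independent and every node is a linear threshold function of them. This includes nested canalizing functions. If the best set removes a fraction $\delta$ of the summed node entropies, the top-ranked set removes $\Omega(\delta^2)$. If the best set leaves a fraction $\epsilon$, the top-ranked set leaves $O(\sqrt{\epsilon\ln(e/\epsilon)})$. Both orders are optimal, and the constants do not depend on $l$, the size of the network, the in-degrees, the weights or the input biases. For unate functions of unbounded in-degree, no such guarantee exists. The proof rests on an inequality for a single threshold function, which bounds the information in any set of inputs in terms of the informations in its members. We also show that the single inputs of a nested canalizing function carry in total at least a quarter of its entropy. For balanced functions, the optimal fraction is $1-\pi^2/(24\ln 2)$.

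## 1 Introduction

Heckel, Schober and Bossert [1] asked whether a small set of inputs can determine most nodes of a feed forward Boolean network (BN). They scored each input by its determinative power and revealed the inputs in order of decreasing score. In the regulatory network of *E. coli*, the sum of the conditional node entropies then drops quickly. The same ranking has since been used to reduce many other biological models [2, 3].

The ranking looks at one input at a time, so it can overlook a set whose members are informative only together. The parity function is the usual example. It is shown in [1] that each relevant input of a *unate* function has positive mutual information with the output. This excludes the parity example, but does not say how close the ranking comes to the best set. The familiar guarantees for greedy feature selection do not help either. They use submodularity [4], whereas mutual information is supermodular in a set of independent inputs.

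The closest earlier results concern single functions. Klotz et al. [5] showed that canalizing functions maximize the mutual information of one input for a given output mean. For uniform inputs, Gotsman and Linial [6] proved that a threshold function has at least half of its Fourier weight on degrees zero and one; see [7] for a recent improvement. Extending work of Matulef et al. [8], Keller and Klein [9] proved that a threshold function of uniform inputs with mean $\mu\le 1/2$ has degree-one weight of order $\mu^2\ln(1/\mu)$. Balsubramani [10] determines, in a Gaussian limit, which share of the log-probability of a halfspace is accounted for by the marginals. The bounds in [6–9] sum over *all* inputs. To analyze the ranking, we need a bound for *every subset* of the inputs, since the selected set is shared by all nodes and can meet the inputs of a given node arbitrarily.

### 1.1 Contributions

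We prove that every linear threshold function $f$ of independent binary inputs satisfies, for every set $A$ of inputs,

$$
\mathrm{MI}(f;\mathbf X_A)^2\le C\,H(f)\sum_{i\in A}\mathrm{MI}(f;X_i),
$$

where $C$ is an absolute constant. We derive this from a bound on the entropy that remains when all inputs outside $A$ are known. For uniform inputs and $A=[n]$, that bound recovers the lower bound of Keller and Klein.

For networks of threshold functions with independent inputs, we deduce the two guarantees stated in the abstract, and we show that nested canalizing networks with suitably biased inputs attain both. To our knowledge, these are the first guarantees that compare the ranking of [1] with the best set. For unate functions of at most $K$ inputs, the inequality above holds with $CK$ in place of $C$, and the factor $K$ is optimal up to $O(\ln^2K)$. Our general constants are not optimized. For nested canalizing functions and $A=[n]$, we give an explicit constant, and the best possible one in the balanced case.

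### 1.2 Outline

Section 2 fixes the setting. Section 3 contains the inequalities for threshold functions, and section 4 the constants for nested canalizing functions. In section 5, we apply the inequalities to the ranking. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Boolean networks

The inputs $\mathbf X=(X_1,\dots,X_n)$ take values in $\{0,1\}$ and are product distributed, with $p_i=\mathrm P[X_i=1]\in(0,1)$. The other nodes have states $Y_i=f_i(\mathbf X)$, $i\in[m]$. Thus we work with the *collapsed* network of [1], and all hypotheses concern the dependence of a node on the input layer.

**Definition 1** ([1]). The determinative power of input $j$ is $D(j)=\sum_{i=1}^m\mathrm{MI}(Y_i;X_j)$.

**Definition 2.** A function $f\colon\{0,1\}^n\to\{0,1\}$ is

- *unate* if it is nondecreasing or nonincreasing in each variable;
- a *threshold function* if $f(\mathbf x)=\mathbf 1\{\sum_iw_ix_i>t\}$ for some real $w_i$ and $t$;
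- *nested canalizing* if, after reordering the variables, there are bits $a_1,\dots,a_k$ and $b_1,\dots,b_{k+1}$ such that $f(\mathbf x)=b_i$ for the first $i\le k$ with $x_i=a_i$, and $f(\mathbf x)=b_{k+1}$ if there is no such $i$.

Nested canalizing functions are threshold functions, with weights $\pm2^{-i}$, and threshold functions are unate. Each class is closed under complementing inputs or the output.

### 2.2 Notation

Entropy and mutual information are in nats, and $h$ is the binary entropy function. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\bar A=[n]\setminus A$, abbreviate $f(\mathbf X)$ to $f$, and put $\mu=\mathrm P[f=1]$. The influence $I_i(f)$ is the probability that flipping $X_i$ changes $f$. For unate $f$,

$$
|\mathrm{Cov}(f,X_i)|=p_i(1-p_i)I_i(f). \tag{1}
$$

For a set $A\subseteq[n]$, let

$$
D_f(A)=\sum_{i\in A}\mathrm{MI}(f;X_i),\qquad R_f(A)=H(f\mid\mathbf X_{\bar A}).
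$$

By Theorem 4 of [1], $R_f(\{i\})=h(p_i)I_i(f)$. Hence $R_f(A)$ can be read as the sensitivity of $f$ to perturbations of the whole set $A$.

### 2.3 Mutual information of independent inputs

We use a few standard facts; see [11] for background. If $V$ and $W$ are independent and $Y$ is discrete, then

$$
\mathrm{MI}(Y;V)\le\mathrm{MI}(Y;V\mid W)\le H(Y\mid W). \tag{2}
$$

Together with the chain rule, this gives, for disjoint $A$ and $B$,

$$
D_f(A)\le\mathrm{MI}(f;\mathbf X_A)\le R_f(A),\qquad R_f(A\cup B)\le R_f(A)+R_f(B). \tag{3}
$$

For $0<\mu<1$, let $\varphi(v)=v\ln\frac v\mu+(1-v)\ln\frac{1-v}{1-\mu}$. Then

$$
\mathrm{MI}(f;V)=\mathbb E\,\varphi(\mathrm P[f=1\mid V]),\qquad 0\le\varphi(v)\le\frac{(v-\mu)^2}{\mu(1-\mu)}. \tag{4}
$$

## 3 Threshold functions

For threshold functions, the chain of inequalities in (3) has a converse.

**Theorem 1.** Let $f$ be a threshold function with $\mu\le1/2$, let $\mathbf X$ be product distributed, and let $A\subseteq[n]$ satisfy $R=R_f(A)>0$. Then

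$$
D_f(A)\ge c\,\frac{R^2}{\mu\ln(4/R)}.
$$

If $f$ is instead unate with at most $K$ relevant variables, the same holds with $c/K$ in place of $c$.

*Proof.* See Appendix C. ∎

Heckel et al. [1] showed that a determinative set must be sensitive to perturbations, and that the converse fails in general. Theorem 1 shows that, for a threshold function, sensitivity of a set forces determinative power even of its members taken separately. The next form is better suited to networks.

**Theorem 2.** Let $f$ be a nonconstant threshold function, let $\mathbf X$ be product distributed, and let $A\subseteq[n]$. Put $\delta=\mathrm{MI}(f;\mathbf X_A)/H(f)$ and $\epsilon=R_f(A)/H(f)$. Then

$$
\frac{D_f(A)}{H(f)}\ge c\,\delta^2\qquad\text{and}\qquad\frac{D_f(A)}{H(f)}\ge c\,\frac{\epsilon^2}{\ln(e/\epsilon)}.
$$

If $f$ is instead unate with at most $K$ relevant variables, the same holds with $c/K$ in place of $c$.

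*Proof.* See Appendix D. ∎

Here and below, expressions are extended to $\epsilon=0$ by continuity. Taking $A=[n]$ shows that $\sum_i\mathrm{MI}(f;X_i)$ lies between $cH(f)$ and $H(f)$ for every threshold function.

To compare with the Fourier literature, let $\hat f(\{i\})=\mathrm{Cov}(f,X_i)/\sqrt{p_i(1-p_i)}$. By (4), $\mathrm{MI}(f;X_i)\le\hat f(\{i\})^2/(\mu(1-\mu))$. For threshold functions, Theorem 1 therefore implies

$$
\sum_{i\in A}\hat f(\{i\})^2\ge c\,\frac{R^2}{\ln(4/R)}.
$$

For uniform inputs and $A=[n]$, this is the bound $c\mu^2\ln(1/\mu)$ of [9].

Proper subsets pose an additional difficulty. Fixing $\mathbf X_{\bar A}$ leaves a threshold function of $\mathbf X_A$ with a random threshold. The degree-one coefficients of $f$ are averages over that threshold, and an average of long vectors can be short. We overcome this with a single linear function that detects the entropy at all thresholds simultaneously.

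**Proposition 1.** There is an absolute constant $C_1\ge1$ with the following property. Let $\mathbf X$ be product distributed, $\mathbf w\in\mathbb R^n$ and $M\ge1$. Put $f_t=\mathbf 1\{\sum_iw_iX_i>t\}$. Then there is a function $L=\sum_i\ell_i(X_i-p_i)$ such that

$$
\ln\mathbb E\,e^{\lambda L}\le C_1M\lambda^2\quad\text{for all }\lambda\in[0,1], \tag{5}
$$

$$
H(f_t)\le16\,\mathrm{Cov}(f_t,L)+e^{-M}\quad\text{for all }t\in\mathbb R. \tag{6}
$$

*Proof.* See Appendices A and B. ∎

The covariance in (6) is linear in $f_t$, so the bound survives averaging over $t$.

## 4 Nested canalizing functions

For nested canalizing functions, the share of the entropy carried by single inputs can be bounded explicitly.

**Theorem 3.** Let $f$ be nested canalizing and let $\mathbf X$ be product distributed. Then

$$
\tfrac14H(f)\le\sum_{i=1}^n\mathrm{MI}(f;X_i)\le H(f).
$$

If $\mu=1/2$, the factor $1/4$ can be replaced by

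$$
\kappa=1-\frac{\pi^2}{24\ln2}=0.4067\ldots,
$$

and by no larger constant.

*Proof.* See Appendix E. ∎

The value $\kappa$ is approached by long lists whose outputs $b_i$ alternate and whose canalizing values are mostly rare. For the majority of many uniform inputs, the corresponding share tends to $1/(\pi\ln2)=0.459\ldots$ Hence majority is not the extremal balanced threshold function once the inputs may be biased.

## 5 Ranking the inputs of a network

### 5.1 Guarantees

Let $\tau$ be any permutation with $D(\tau(1))\ge\dots\ge D(\tau(n))$, and let $T_l=\{\tau(1),\dots,\tau(l)\}$. We evaluate a set $A$ by

$$
U(A)=\sum_{i=1}^mH(Y_i\mid\mathbf X_A),
$$

and assume that $U_0=U(\emptyset)>0$. The curve plotted in [1] is $l\mapsto U(T_l)$. The fractions of entropy left by the ranking and by the best set are

$$
\epsilon_l=\frac{U(T_l)}{U_0},\qquad\epsilon_l^*=\min_{|A|=l}\frac{U(A)}{U_0}.
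$$

The fractions removed are $\delta_l=1-\epsilon_l$ and $\delta_l^*=1-\epsilon_l^*$. We compare them with the head and the tail of the sorted scores,

$$
\alpha_l=\frac1{U_0}\sum_{j\le l}D(\tau(j)),\qquad\beta_l=\frac1{U_0}\sum_{j>l}D(\tau(j)).
$$

**Theorem 4.** Let $\mathbf X$ be product distributed and let every $f_i$ be a threshold function. Then, for every $l$,

$$
\alpha_l\le\delta_l\le\delta_l^*\le C\sqrt{\alpha_l},\qquad\beta_l\le\epsilon_l^*\le\epsilon_l\le C\sqrt{\beta_l\ln(e/\beta_l)}.
$$

In particular,

$$
\delta_l\ge(\delta_l^*/C)^2,\qquad\epsilon_l\le C\sqrt{\epsilon_l^*\ln(e/\epsilon_l^*)}. \tag{7}
$$

If unate functions with at most $K$ relevant variables are also allowed, the same holds with $C\sqrt K$ in place of $C$.

*Proof.* Discard the constant nodes, and let $A$ be an optimal set of size $l$. By (3), $\alpha_l\le\delta_l$. The definition of $T_l$, Theorem 2, and Jensen's inequality with weights $H(Y_i)/U_0$ give

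$$
\alpha_l\ge\frac1{U_0}\sum_iD_{f_i}(A)\ge c\sum_i\frac{H(Y_i)}{U_0}\left(\frac{\mathrm{MI}(Y_i;\mathbf X_A)}{H(Y_i)}\right)^2\ge c\,(\delta_l^*)^2.
$$

For the tail, the definition of $T_l$ and (3) give

$$
\beta_lU_0\le\sum_iD_{f_i}(\bar A)\le\sum_iR_{f_i}(\bar A)=U(A).
$$

The function $v^2/\ln(e/v)$ is convex on $[0,1]$, because its derivative $2v/\ln(e/v)+v/\ln^2(e/v)$ is increasing. Applying Theorem 2 to the complement of $T_l$ and averaging as before yields $\beta_l\ge c\,\epsilon_l^2/\ln(e/\epsilon_l)$. Since $\epsilon_l\ge\beta_l$, the upper bound on $\epsilon_l$ follows. Finally, (7) follows because $v\ln(e/v)$ is increasing on $[0,1]$. In the unate case, replace $c$ by $c/K$ throughout. ∎

Thus, if some $l$ inputs nearly determine the nodes of a threshold network, then so do the $l$ top-ranked inputs. One ordering achieves this for all $l$. The theorem also turns a negative outcome of the ranking into a certificate: if $\alpha_l$ is sufficiently small, no set of $l$ inputs removes much entropy.

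### 5.2 Tightness

**Theorem 5.** There are sequences of networks, product distributions and budgets $l$ with each of the following properties.

(a) All functions are nested canalizing, $0<\delta_l^*\to0$, and $\delta_l\le C(\delta_l^*)^2$.

(b) All functions are nested canalizing, $0<\epsilon_l^*\to0$, and $\epsilon_l\ge c\sqrt{\epsilon_l^*\ln(e/\epsilon_l^*)}$.

(c) All functions are unate with at most $K$ relevant variables, $K\to\infty$, and both $\epsilon_l^*$ and $\delta_l$ are $O(\ln^2K/K)$.

*Proof.* See Appendix F. ∎

Parts (a) and (b) show that both orders in (7) are optimal, including the logarithm. In part (c), the best set removes almost all the entropy and the ranking removes almost none. Unateness alone therefore does not justify the ranking when in-degrees are large.

## 6 Conclusion

For networks whose nodes are threshold functions of independent inputs, we determined the worst-case loss of ranking by determinative power up to absolute constants. The bounds involve neither the in-degrees nor the input biases. For general unate networks, the worst-case loss grows almost linearly with the in-degree.

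The constants in Theorems 1, 2 and 4 are too weak for numerical use on a particular network, and improving them is a natural next step. We do not know whether the constant $\kappa$ of Theorem 3 remains valid for unbalanced nested canalizing functions, or for all threshold functions. The examples in Theorem 5 use biased inputs, so somewhat better rates may hold for uniform ones.

## Appendices

In Appendices A to C, we complement inputs so that $p_i\le1/2$ for all $i$. We write $S=\sum_iw_iX_i$ and $f_t=\mathbf 1\{S>t\}$.

## A Three lemmas

The first lemma bounds the mass of $S$ near a threshold by the entropy at that threshold. Its proof adapts the classical approach to the Littlewood–Offord and Kolmogorov–Rogozin inequalities [12, 13], using random chains as in [14].

**Lemma 1.** Let $N$ be a positive integer, and let $r>0$ satisfy $\sum_ip_i\min(w_i^2/r^2,1)=N$. Then, for all $t$,

$$
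\mathbb E\,e^{-8|S-t|/r}\le CN^{-1/2}H(f_t)+Ce^{-cN}.
$$

*Proof.* Each term $p_i\min(w_i^2/r^2,1)$ is at most $1/2$. We can therefore greedily form $N$ disjoint blocks of indices, in each of which these terms sum to a value in $[1/2,1]$.

Let $\mathbf X'$ and $\mathbf X''$ be independent copies of $\mathbf X$. With sums taken over one block, put

$$
W=\sum_iw_i(X_i'-X_i''),\qquad V=\sum_i|X_i'-X_i''|\min(w_i^2/r^2,1).
$$

Then $\mathbb EV\ge1/2$ and $\mathbb EV^2\le(\mathbb EV)^2+\mathbb EV\le3(\mathbb EV)^2$. The Paley–Zygmund inequality gives $\mathrm P[V\ge1/4]\ge1/12$. Given the values $|X_i'-X_i''|$, the variable $W$ is a sum with independent uniform signs. Its second moment $\sigma^2$ is at least $r^2V$, and its fourth moment is at most $3\sigma^4$. By Paley–Zygmund again, $W^2\ge\sigma^2/4$ with conditional probability at least $3/16$.

Call a block *good* if $|W|\ge r/4$. The blocks are good independently, each with probability at least $1/64$. By Chernoff's bound, the number $k$ of good blocks is at least $N/128$, except with probability at most $e^{-N/512}$.

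Now generate $\mathbf X$ as follows. Outside the blocks, use $\mathbf X'$. In each block that is not good, choose between $\mathbf X'$ and $\mathbf X''$ by a fair coin. Order the good blocks uniformly at random, and independently draw $B\sim\mathrm{Bin}(k,1/2)$. In the first $B$ good blocks, use the copy with the larger weighted sum, and in the others use the copy with the smaller one. This is equivalent to using an independent fair coin in every block, so $\mathbf X$ has the correct law.

Let $\mathcal G$ consist of all this randomness except $B$. Given $\mathcal G$, the sum $S$ is a function of $B$ with increments at least $r/4$. Hence $f_t=\mathbf 1\{B\ge j_0\}$ for some $j_0\in\{0,\dots,k+1\}$, and

$$
|S-t|\ge\tfrac r4\Delta,\qquad\text{where }\Delta=\max(B-j_0,\;j_0-1-B).
$$

Put $u=\mathrm P[B\ge j_0\mid\mathcal G]$. We claim that, for $k\ge1$,

$$
\mathbb E[e^{-2\Delta}\mid\mathcal G]\le Ck^{-1/2}h(u)+Ce^{-k/32}. \tag{8}
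$$

Since $\mathbb E\,h(u)=H(f_t\mid\mathcal G)\le H(f_t)$, the lemma follows from (8) by averaging.

To prove (8), fix $\mathcal G$. By the symmetry $B\mapsto k-B$, we may assume $j_0\ge(k+1)/2$, so that $u\le1/2$. If $j_0>3k/4$, then $\Delta\ge k/8-1$ unless $B>5k/8$. The latter event has probability at most $e^{-k/32}$, so (8) holds.

Suppose that $j_0\le3k/4$, and let $b(j)=\mathrm P[B=j]$. We have $b(j)\le b(j_0)$ for $j\ge j_0$, and $b(j-1)\le3b(j)$ for $j\le j_0$. As $3<e^2$, summing two geometric series gives $\mathbb E\,e^{-2\Delta}\le Cb(j_0)$. Moreover,

$$
\frac{j_0}2\,b(j_0)=\mathbb E\big[(B-k/2)\mathbf 1\{B\ge j_0\}\big]\le u\sqrt{(k/2)\ln(1/u)}.
$$

The equality follows by telescoping $(2j-k)b(j)=jb(j)-(j+1)b(j+1)$. The inequality follows from $\mathbb E\,e^{\lambda(B-k/2)}\le e^{\lambda^2k/8}$ by applying Jensen's inequality on $\{B\ge j_0\}$ and optimizing $\lambda$. Since $u\le 1/2$, we get $b(j_0)\le Ck^{-1/2}h(u)$, which proves (8). ∎

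The second lemma will be applied to the inputs with small weights.

**Lemma 2.** Let $A\subseteq[n]$, $T=\sum_{i\in A}w_iX_i$ and $\rho>0$. Then, for all $t$,

$$
\mathrm{MI}(f_t;\mathbf X_A)\le\rho^{-1}\mathrm{Cov}(f_t,T)+\mathbb E\,e^{-|S-t|/\rho}.
$$

*Proof.* Let $T'$ be a copy of $T$ independent of $\mathbf X$. Put $S'=S-T+T'$ and $f'=\mathbf 1\{S'>t\}$. Since $S'$ is independent of $\mathbf X_A$, (2) gives $\mathrm{MI}(f_t;\mathbf X_A)\le H(f_t\mid S')$.

Conditional entropy is at most the expected logarithmic loss of any predictor. Predicting $f_t=1$ with probability $1/(1+e^{-(S'-t)/\rho})$ gives

$$
H(f_t\mid S')\le\mathbb E\ln\big(1+e^{-|S'-t|/\rho}\big)+\rho^{-1}\mathbb E\big[|S'-t|\,\mathbf 1\{f_t\ne f'\}\big].
$$

The first term is at most $\mathbb E\,e^{-|S-t|/\rho}$. On $\{f_t\ne f'\}$, we have $|S-t|+|S'-t|=(f_t-f')(T-T')$. Exchanging $T$ and $T'$ preserves the joint law, so the last expectation equals $\frac12\mathbb E[(f_t-f')(T-T')]=\mathrm{Cov}(f_t,T)$. ∎

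The third lemma will be applied to the inputs with large weights. The general bound $H(f)\le\sum_ih(p_i)I_i(f)$ is too weak when there are many rare inputs. We improve it by using that an active input can be exchanged for any inactive input of larger weight.

**Lemma 3.** Let all $w_i$ be positive, and let $\sum_ip_i\le N$ for a positive integer $N$. There are numbers $\theta_i\ge0$ with $\sum_ip_ie^{\theta_i/2}\le40N$ such that, for all $t$,

$$
H(f_t)\le\sum_i\theta_ip_iI_i(f_t)+Ce^{-N}.
$$

*Proof.* Order the inputs so that $w_1\ge\dots\ge w_n$. Put $Q=4N$ and $\eta=e^{-2N}$. Then

$$
\mathrm P\Big[\sum_jX_j\ge Q\Big]\le e^{(e-1)N-Q}\le\eta.
$$

*The coefficients.* Partition the indices into the classes $\{i:2^{-s-1}<p_i\le2^{-s}\}$, $s\ge1$. Call the first $2Q$ indices of each class *early* and any others *late*. Let $\Lambda_i$ be the sum of $p_j$ over the late indices $j\le i$. Define

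$$
\Gamma_i=\begin{cases}1/p_i,&i\text{ early},\\ Q/\Lambda_i,&i\text{ late},\end{cases}\qquad\theta_i=1+\ln\Gamma_i.
$$

In both cases $\Gamma_i\ge2$. The early indices contribute at most $2Q\sum_{s\ge1}2^{-s/2}\le5Q$ to $\sum_ip_i\sqrt{\Gamma_i}$. The late ones contribute at most $\sqrt Q\int_0^Nv^{-1/2}\,dv=Q$. Hence $\sum_ip_ie^{\theta_i/2}\le6\sqrt e\,Q\le40N$.

If $i$ is late, $J\subseteq[i-1]$ and $|J|<Q$, then

$$
\sum_{j\in[i-1]\setminus J}p_j\ge\Lambda_i. \tag{9}
$$

Indeed, consider a class $s$ that contains a late index $j\le i$. Its $2Q$ early indices all precede $i$ and have total mass at least $Q2^{-s}$. Deleting $J\cup\{i\}$ removes mass at most $Q2^{-s}$ from the class. Summing over these classes proves (9).

*The exchange argument.* Fix $i$ and the values of $X_{i+1},\dots,X_n$. Let $a\le b$ be the conditional probabilities of $f_t=1$ when, in addition, $X_i=0$ and $X_i=1$, respectively. Put $\bar g=(1-p_i)a+p_ib$. We claim that

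$$
b+\eta\le\Gamma_i(\bar g+\eta). \tag{10}
$$

For early $i$, this follows from $\bar g\ge p_ib$.

For late $i$, let $\pi(J)$ be the probability that $\{j<i:X_j=1\}=J$. Let $\mathcal F$ be the family of sets $J\subseteq[i-1]$ with $|J|<Q$ that give $f_t=1$ when $X_i=1$. Then $\pi(\mathcal F)\ge b-\eta$. If $J\in\mathcal F$ and $j\in[i-1]\setminus J$, then $J\cup\{j\}$ gives $f_t=1$ when $X_i=0$, because $w_j\ge w_i$. Also, $\pi(J\cup\{j\})\ge p_j\pi(J)$, and each set arises from at most $Q$ pairs $(J,j)$. By (9),

$$
Qa\ge\sum_{J\in\mathcal F}\pi(J)\sum_{j\in[i-1]\setminus J}p_j\ge\Lambda_i(b-\eta).
$$

Thus $b+\eta\le\Gamma_ia+2\eta$, which implies (10).

*The entropy increments.* Write $\mathrm{Ent}(Z)=\mathbb E[Z\ln(Z/\mathbb EZ)]$. If $Z$ equals $z_1$ with probability $q$ and $z_0\in[0,z_1)$ otherwise, then

$$
\mathrm{Ent}(Z)\le q(z_1-z_0)\ln(z_1/\mathbb EZ). \tag{11}
$$

This is an equality for $z_0=0$. Otherwise, the left side minus the right side is $z_0\,\mathbb E\ln(Z/\mathbb EZ)\le0$.

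Let $g_i=\mathrm P[f_t=1\mid X_{i+1},\dots,X_n]$, and define

$$
h_\eta(v)=-(v+\eta)\ln(v+\eta)-(1-v)\ln(1-v).
$$

Under the conditioning above, $g_{i-1}$ takes the values $a$ and $b$ and has mean $g_i=\bar g$. By (10), (11) and $1-\bar g\ge(1-p_i)(1-a)$,

$$
\begin{aligned}
h_\eta(g_i)-\mathbb E_{X_i}h_\eta(g_{i-1})&=\mathrm{Ent}(g_{i-1}+\eta)+\mathrm{Ent}(1-g_{i-1})\\
&\le(b-a)\Big(p_i\ln\Gamma_i+(1-p_i)\ln\frac1{1-p_i}\Big)\le\theta_ip_i(b-a).
\end{aligned}
$$

The mean of $b-a$ is $I_i(f_t)$. Taking expectations and summing over $i$ gives

$$
h_\eta(\mathbb Ef_t)-\mathbb E\,h_\eta(f_t)\le\sum_i\theta_ip_iI_i(f_t).
$$

Since $|h_\eta-h|\le C\sqrt\eta$ on $[0,1]$ and $h(0)=h(1)=0$, the lemma follows. ∎

## B Proof of Proposition 1

We split the weights into large and small ones, a standard device for weighted sums [9, 15]. Put $\ell_i=0$ if $w_i=0$, and discard these inputs. Let $N=\lceil C_0M\rceil$, where the absolute constant $C_0$ is chosen below.

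If $\sum_ip_i\le N$, call every index large. Otherwise, by continuity, there is an $r>0$ with $\sum_ip_i\min(w_i^2/r^2,1)=N$. In that case, call $i$ large if $|w_i|>r$ and small otherwise. Let $A_0$ be the set of small indices, and let $A_+$ and $A_-$ be the sets of large indices with positive and negative weight. In both cases, the $p_i$ of the large indices sum to at most $N$.

Apply Lemma 3 separately to $A_+$ and $A_-$, with weights $|w_i|$, to obtain numbers $\theta_i$. Define

$$
\ell_i=w_i/r\quad(i\in A_0),\qquad\ell_i=\pm\theta_i/4\quad(i\in A_\pm).
$$

For $\lambda\in[0,1]$,

$$
\ln\mathbb E\,e^{\lambda\ell_i(X_i-p_i)}\le p_i\big(e^{\lambda\ell_i}-1-\lambda\ell_i\big)\le\lambda^2p_i\big(e^{|\ell_i|}-1-|\ell_i|\big).
$$

The right side is at most $\lambda^2p_iw_i^2/r^2$ for small $i$, and at most $\lambda^2p_ie^{\theta_i/2}$ for large $i$. The sum over $i$ is at most $81N\lambda^2$, which proves (5).

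For (6), the subadditivity in (3) gives

$$
H(f_t)\le\mathrm{MI}(f_t;\mathbf X_{A_0})+R_{f_t}(A_+)+R_{f_t}(A_-).
$$

The first term vanishes if $A_0$ is empty. Otherwise, Lemma 2 with $\rho=r/8$ and Lemma 1 bound it by

$$
8\sum_{i\in A_0}\ell_i\mathrm{Cov}(f_t,X_i)+CN^{-1/2}H(f_t)+Ce^{-cN}.
$$

Once the inputs outside $A_+$ are fixed, $f_t$ is a threshold function with weights $|w_i|$, $i\in A_+$. The same is true of $1-f_t$ and $A_-$. The $\theta_i$ do not depend on the threshold, so we may average Lemma 3 over the fixed inputs. Using (1) and $p_i\le1/2$, we get

$$
R_{f_t}(A_\pm)\le\sum_{i\in A_\pm}\theta_ip_iI_i(f_t)+Ce^{-N}\le8\sum_{i\in A_\pm}\ell_i\mathrm{Cov}(f_t,X_i)+Ce^{-N}.
$$

For sufficiently large $C_0$, these bounds add up to

$$
H(f_t)\le8\,\mathrm{Cov}(f_t,L)+\tfrac12H(f_t)+\tfrac12e^{-M},
$$

which is (6). ∎

## C Proof of Theorem 1

Put $M=\ln(4/R)>1$. Since $R\le h(\mu)\le\mu\ln(e/\mu)\le2\sqrt\mu$, we have

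$$
M\ge\tfrac12\ln(e/\mu),\qquad R\le2\mu M. \tag{12}
$$

Apply Proposition 1 to the inputs and weights indexed by $A$. Given $\mathbf X_{\bar A}$, the function $f$ is one of the functions $f_t$. As $L$ has mean zero and depends only on $\mathbf X_A$, averaging (6) gives $R\le16\,\mathrm{Cov}(f,L)+R/4$. Hence $\mathrm{Cov}(f,L)\ge R/32$.

Let $P_i$ be the law of $X_i$, and let $P_i'$ be its law given $f=1$. Then $\mathrm{MI}(f;X_i)\ge\mu\,\mathrm{KL}(P_i'\|P_i)$. We apply the Donsker–Varadhan inequality $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}g-\ln\mathbb E_Pe^g$ with $g=\lambda\ell_i(X_i-p_i)$ and sum over $i\in A$. By independence and (5),

$$
D_f(A)\ge\lambda\,\mathrm{Cov}(f,L)-\mu\ln\mathbb E\,e^{\lambda L}\ge\frac{\lambda R}{32}-C_1\mu M\lambda^2.
$$

By (12), $\lambda=R/(64C_1\mu M)$ lies in $[0,1]$. This choice gives $D_f(A)\ge R^2/(4096\,C_1\mu M)$.

Now let $f$ be unate with at most $K$ relevant variables. For relevant $i\in A$, let $\ell_i=\pm\frac18\ln(e/p_i)$, with the sign of $\mathrm{Cov}(f,X_i)$. Let all other $\ell_i$ be zero. By (3) and (1),

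$$
R\le\sum_{i\in A}h(p_i)I_i(f)\le16\,\mathrm{Cov}(f,L).
$$

As $p_ie^{|\ell_i|}\le1$, the moment estimate in Appendix B gives $\ln\mathbb E\,e^{\lambda L}\le K\lambda^2$. The argument above therefore applies with $K$ in place of $C_1$. ∎

## D Proof of Theorem 2

We may assume that $\mu\le1/2$ and $R=R_f(A)>0$. Write $H=H(f)$ and $J=\mathrm{MI}(f;\mathbf X_A)$. Since $H\ge\mu\ln4$ and $H\ge\mu\ln(1/\mu)$,

$$
\mu\ln(4/R)\le\mu\ln(4/\mu)+\mu\ln(1/\epsilon)\le2H\ln(e/\epsilon).
$$

The second inequality of the theorem now follows from Theorem 1.

For the first, we show that every Boolean function with $\mu\le 1/2$ satisfies

$$
J\le C\,R\,\frac{\ln(1/\mu)}{\ln(4/R)}. \tag{13}
$$

If $R\ge\mu^4$, this follows from $J\le R$. Suppose that $R<\mu^4$. Let $g$ be a most likely value of $f$ given $\mathbf X_{\bar A}$, and put

$$
E=\mathbf 1\{f\ne g\},\qquad q=\mathrm P[E=1],\qquad Z=\mathrm P[E=1\mid\mathbf X_A].
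$$

Then $H(E\mid\mathbf X_{\bar A})=R$, and $0<q\le R$ because $\min(v,1-v)\le h(v)$. By (2),

$$
\mathbb E[Z\ln(Z/q)]\le\mathrm{MI}(E;\mathbf X_A)\le R.
$$

The integrand is at least $-q$ everywhere, and at least $\frac12Z\ln(1/R)$ where $Z>\sqrt R$. Hence

$$
\mathbb E\big[Z\,\mathbf 1\{Z>\sqrt R\}\big]\le\frac{4R}{\ln(1/R)}.
$$

Since $g$ is independent of $\mathbf X_A$, we have $|\mathrm P[f=1\mid\mathbf X_A]-\mu|\le Z+q$. Where $Z\le\sqrt R$, we use the quadratic bound in (4) and $(Z+q)^2\le2\sqrt R\,(Z+q)$. Elsewhere, we use $Z+q\le2Z$ and the bound $\varphi(v)\le2|v-\mu|\ln(1/\mu)$, which follows from convexity. This gives

$$
J\le\frac{8R^{3/2}}\mu+\frac{16R\ln(1/\mu)}{\ln(1/R)}.
$$

The first term is at most $8R^{5/4}$, so (13) follows.

Finally, Theorem 1, (13) and (12) give

$$
D_f(A)\ge c\,\frac{J^2\ln(4/R)}{\mu\ln^2(1/\mu)}\ge c\,\frac{J^2}{\mu\ln(1/\mu)}\ge c\,\frac{J^2}H.
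$$

In the unate case, the factor $1/K$ carries over from Theorem 1. ∎

## E Proof of Theorem 3

The upper bound is (3). For the lower bounds, let $f$ be nonconstant, and put $\nu=1-\mu$ and $\pi_i=\mathrm P[X_i=a_i]$.

*Reduction to a path integral.* Let $x_i$ be the probability that one of the first $i$ rules decides the output and gives 1. Let $1-y_i$ be the corresponding probability for 0. Then $u_i=y_i-x_i=\prod_{j\le i}(1-\pi_j)$. The probability $v_i=\mathrm P[f=1\mid X_i=a_i]$ equals $y_{i-1}$ if $b_i=1$, and $x_{i-1}$ if $b_i=0$.

Represent $\{X_i=a_i\}$ as the union of $N$ independent events of probability $1-(1-\pi_i)^{1/N}$. Together they have the same information about $f$ as $X_i$. By (3) and (4), $\mathrm{MI}(f;X_i)\ge N(1-(1-\pi_i)^{1/N})\varphi(v_i)$. Letting $N\to\infty$ gives

$$
\mathrm{MI}(f;X_i)\ge\varphi(v_i)\ln(u_{i-1}/u_i).
$$

The right side is the integral, along the segment from $(x_{i-1},y_{i-1})$ to $(x_i,y_i)$, of

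$$
\omega=\frac{\varphi(y)\,dx-\varphi(x)\,dy}{u},\qquad u=y-x.
$$

After the last rule, $x_k=\mu$ or $y_k=\mu$. Since $\varphi(\mu)=0$, a final segment to $(\mu,\mu)$ contributes nothing. Thus $D_f([n])\ge\int\omega$, along a path from $(0,1)$ to $(\mu,\mu)$ on which $x$ is nondecreasing and $y$ is nonincreasing.

Put $\Psi=\frac1u\int_x^{x+u}\varphi$ and $B_u(x)=\varphi(x)+\varphi(x+u)-\Psi$. Differentiation gives $\omega=d\Psi-B_u(x)\,du/u$. Parametrizing any such path by $u$, we obtain

$$
\int\omega=\int_0^1\frac{B_u(x(u))}u\,du-\int_0^1\varphi(v)\,dv. \tag{14}
$$

The endpoint $u=0$ causes no difficulty, because $\mu\in[x,y]$ implies $\varphi=O(u^2)$ on $[x,y]$.

*The balanced case.* The function $\varphi''(v)=1/(v(1-v))$ is positive and convex, so $B_u''\ge0$. For $\mu=1/2$, $B_u$ is also symmetric about $x=(1-u)/2$. Hence (14) is smallest on the path $x(u)=(1-u)/2$, where

$$
\int\omega=\int_0^1\varphi\Big(\frac{1+u}2\Big)\frac{du}u=\sum_{j\ge1}\frac1{4j^2(2j-1)}=\ln2-\frac{\pi^2}{24}=\kappa\ln2. \tag{15}
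$$

For optimality, take $k=n$ odd, let $b_1,\dots,b_{n+1}$ alternate, and let $\pi_i=1/(n+2-i)$. Each of the $n+1$ outcomes of the list has probability $1/(n+1)$, so $\mu=1/2$. We have $\pi_iu_{i-1}=1/(n+1)$, and $|2v_i-1|$ equals $u_{i-1}$ or $u_i$. By (4), $\mathrm{MI}(f;X_i)=\pi_i\varphi(v_i)+O(n^{-2})$. The sum over $i$ therefore converges to the integral in (15).

*The general case.* Put $s=(1-u)/u$, $q=x/(1-u)$, and

$$
\psi(r)=\int_0^1v\ln(1+r/v)\,dv=\tfrac12\big[\ln(1+r)+r-r^2\ln(1+1/r)\big].
$$

The function $\psi$ is increasing and concave, with $0\le\psi(r)\le r$. Evaluating the integral in $\Psi$ gives

$$
\frac{B_u(x)}u=s\varphi(q)+\psi(qs)+\psi((1-q)s)+s\ln(1-u)+\ln u+\frac{1-\ln(\mu\nu)}2.
$$

The last two terms integrate to $\int_0^1\varphi$. Also, $\int_0^1s\ln(1-u)\,du=1-\pi^2/6=-\int_0^1\psi(s)\,du$. Hence (14) becomes

$$
\int\omega=\int_0^1\big[s\varphi(q)+G_s(q)\big]\,du,\qquad G_s(q)=\psi(qs)+\psi((1-q)s)-\psi(s).
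$$

Here $G_s$ is concave, vanishes at 0 and 1, and satisfies $G_s(\mu)\le s\min(\mu,\nu)$. If $q=a\mu$ with $a\le1$, then $\varphi(q)\ge\mu(a\ln a-a+1)$ and $G_s(q)\ge aG_s(\mu)$. Therefore

$$
s\varphi(q)+G_s(q)\ge(1+a\ln a)\,G_s(\mu)\ge(1-1/e)\,G_s(\mu).
$$

The case $q\ge\mu$ is symmetric. So $\int\omega$ is at least $1-1/e$ times its value on the straight path $q\equiv\mu$. That value is

$$
\int_0^1F(u)\frac{du}u=\int_0^1F'(u)\ln\frac1u\,du,\qquad F(u)=\mu\varphi(\mu+u\nu)+\nu\varphi(\mu-u\mu).
$$

We have $F(0)=0$, $F(1)=H(f)$, and $F'(u)=\mu\nu\ln\big(1+\frac z{\mu\nu}\big)$ with $z=u/(1-u)^2$. The value is thus $H(f)$ times the mean of $\ln(1/u)$ under the density $F'/H(f)$.

Since $\mu\nu\le1/4$ and $\ln\ln(1+e^v)$ is concave in $v$, the ratio $\ln(1+\frac z{\mu\nu})/\ln(1+4z)$ is nonincreasing in $z$. The density is therefore stochastically largest when $\mu=1/2$. In that case, the mean of $\ln(1/u)$ is $\kappa$ by (15). We conclude that $D_f([n])\ge(1-1/e)\kappa H(f)\ge H(f)/4$. ∎

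## F Proof of Theorem 5

In each example, the inputs $X_j$ are uniform, the inputs $Z_j$ are biased, and $k\to\infty$.

(a) Put $\gamma=2^{-k/2}$ and $N=k2^{k-2}$. Let $\mathrm P[Z_j=1]=\gamma/N$, take $l=k$, and use the single node

$$
f=Z_1\vee\dots\vee Z_N\vee(X_1\wedge\dots\wedge X_k).
$$

Then $\mu\sim\gamma$ and $H(f)\sim\gamma\ln(1/\gamma)$. Revealing $X_j$ changes the probability of $f=1$ by at most $\gamma^2$. By (4),

$$
\mathrm{MI}(f;X_j)\le(1+o(1))\gamma^3,\qquad\mathrm{MI}(f;Z_j)\ge\frac\gamma N\ln\frac1\mu\sim(2\ln2)\gamma^3.
$$

The ranking therefore selects $k$ of the $Z_j$. They affect $f$ only through their disjunction, so their information is at most $h(k\gamma/N)=h(4\gamma^3)$. Hence $\delta_l=O(\gamma^2)$. In contrast, $\mathrm{MI}(f;X_1,\dots,X_k)\ge2^{-k}\ln(1/\mu)$, so $\delta_l^*\ge(1-o(1))\gamma$. Finally, $\delta_l^*\to0$ by (7).

(b) Use the nodes $f_0=X_0\vee(X_1\wedge\dots\wedge X_k)$ and $f_j=Z_j$ for $j\in[k]$, with $H(Z_j)=2\cdot4^{-k}$. Take $l=k+1$. Then $U_0$ and $\mathrm{MI}(f_0;X_0)$ both tend to $\ln2$, while (4) gives $\mathrm{MI}(f_0;X_j)\le(1+o(1))4^{-k}$ for $j\ge1$.

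The ranking thus omits $X_1,\dots,X_k$ and leaves entropy $\frac12h(2^{-k})=\Theta(k2^{-k})$. Omitting $Z_1,\dots,Z_k$ instead leaves only $2k4^{-k}$. Since $\sqrt{k4^{-k}\ln(4^k/k)}=\Theta(k2^{-k})$, the claimed bound follows. All inputs are relevant, so $\epsilon_l^*>0$.

(c) Let $f_0$ be the tribes function of Ben-Or and Linial [16], taken as the disjunction of $2^k$ conjunctions on disjoint sets of $k$ uniform inputs. It has $K=k2^k$ inputs, and $\mathrm P[f_0=1]\to1-1/e$. Revealing one input changes this probability by at most $2^{-k}$. By (4), each input has information at most $5\cdot4^{-k}$ for large $k$.

Add $K$ nodes $f_j=Z_j$ with $H(Z_j)=6\cdot4^{-k}$, and take $l=K$. The ranking selects the $Z_j$ and removes entropy $6K4^{-k}=O(\ln^2K/K)$. Selecting the inputs of $f_0$ leaves exactly this amount. As $U_0$ is bounded away from zero, the claim follows. ∎
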